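\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newdefinition{remark}{Remark}[section]
\newdefinition{definition}{Definition}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\indeg}{indeg}
\DeclareMathOperator{\size}{size}

\begin{document}
\begin{frontmatter}
\title{Nearly Balanced Dispersion on Temporally Connected Dynamic Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $k$-balanced dispersion problem asks $k$ mobile agents to place between $\lfloor k/n\rfloor$ and $\lceil k/n\rceil$ agents on each of $n$ nodes. Saxena, Kaur and Mondal showed that it can be unsolvable on a temporally connected dynamic graph whose footprint is a clique. We ask how close to balance the agents can come on a given footprint $G$, against an adaptive adversary.

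Let $G$ have $m$ edges, maximum degree $\Delta$ and cyclomatic number $g=m-n+1$. The largest minimum load that agents can enforce is exactly $\max\{0,\lfloor (k-g)/n\rfloor\}$. If $G$ is $d$-regular and $k\ge m$, the smallest enforceable discrepancy (maximum load minus minimum load) is $d$ when $n$ divides $k-m$, and $d-1$ otherwise. One algorithm attains both values using 1-hop visibility, 1-hop communication and knowledge of $n$, and fully informed agents cannot do better.

For fully informed agents, we also determine the worst discrepancy over all $k$ on every footprint, up to polylogarithmic factors. It lies between $\sigma-1$ and $O((\sigma+\log n)\log^2 n)$, where $\sigma$ is the largest ratio of edges to nodes in an induced subgraph whose removal does not disconnect $G$.
\end{abstract}
\end{frontmatter}

\section{Introduction}
In the \emph{dispersion problem} of Augustine and Moses~\cite{AM}, mobile agents on a graph must move to distinct nodes. When there are more agents than nodes, the number of agents at a node can be read as its load. The \emph{$k$-dispersion} problem~\cite{MM} puts a ceiling of $\lceil k/n\rceil$ on every load. Saxena, Kaur and Mondal~\cite{SKM} observed that a ceiling alone may leave nodes empty. They added a floor of $\lfloor k/n\rfloor$ and called the resulting problem \emph{$k$-balanced dispersion}.

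They studied this problem on dynamic graphs, in which an adversary decides in each round which edges of a fixed footprint are present. Under temporal connectivity, the weakest of the usual assumptions, they proved that agents with unlimited resources can fail. Their footprint is a clique, and their adversary keeps one node at least one agent outside the permitted range.

This result does not say how large the failure is, or which feature of the clique causes it. A divisible load could be balanced in the limit on any footprint by repeated averaging, so any lasting imbalance comes from the indivisibility of agents. We therefore ask: \emph{on a given footprint, which floor, which ceiling, and which gap between the two can the agents enforce?}

\begin{definition}
\textbf{(discrepancy)} The discrepancy of a configuration is its largest load minus its smallest load. We write $\disc(G,k)$ for the smallest bound on the discrepancy that $k$ informed agents can enforce on temporally connected graphs with footprint $G$, and $\disc(G)=\max_{k\ge1}\disc(G,k)$.
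\end{definition}

Thus $k$-balanced dispersion is solvable on $G$ exactly when $\disc(G,k)\le1$. The next section makes the terms in this definition precise.

\section{Model}
\noindent\textbf{Dynamic graph:} The footprint $G=(V,E)$ is a simple connected graph with $n\ge2$ nodes, $m$ edges, minimum degree $\delta$ and maximum degree $\Delta$. Rounds are synchronous. At the beginning of each round, the adversary sees the configuration and chooses the edges of $E$ that are present. An edge need not ever be present. The dynamic graph must be \emph{temporally connected}: after any round, there is a time-respecting walk from any node to any other. Equivalently, every cut of $G$ contains a \emph{recurrent} edge, that is, an edge present in infinitely many rounds.

\smallskip
\noindent\textbf{Agent:} There are $k$ agents with distinct IDs. In each round an agent communicates, computes, and then stays or crosses one present edge. The load of node $v$ is denoted by $x(v)$, and $v$ is a \emph{hole} if $x(v)=0$. A configuration is \emph{rooted} if all agents are at one node. The agents \emph{enforce} a property if, for every initial configuration and every adversary, it holds from some round on. No time bound is possible, since the adversary may withhold all edges for any finite period.

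\smallskip
\noindent\textbf{Communication and visibility:} We use two kinds of agents.
\begin{itemize}
\item \emph{Informed} agents know $G$, see all present edges and the positions of all agents, and follow a common strategy with unlimited memory. All our impossibility results hold for them.
\item \emph{Local} agents know $n$, but neither $k$ nor $G$. Nodes are anonymous, have no storage, and have fixed port numbers. An agent sees all ports of its node, which of the incident edges are present, and the agents across those edges (1-hop visibility). It can exchange messages with those agents and with the agents at its own node (1-hop communication).
\end{itemize}

\noindent\textbf{Notation:} For $S\subseteq V$, let $e(S)$ be the number of edges inside $S$, and let $N(S)$ be the set of nodes outside $S$ with a neighbour in $S$. For a function $f$ on $V$, let $f(S)=\sum_{v\in S}f(v)$. We call $S$ \emph{non-separating} if $G-S$ is connected or empty. We put
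\[
g=m-n+1,\qquad \rho=\max_{S\ne\emptyset}\frac{e(S)}{|S|},\qquad
\sigma=\max_{\substack{S\ne\emptyset\\ S\text{ non-separating}}}\frac{e(S)}{|S|}.
\]

\section{Related work}
For $k=pn+q$ with $3\le q\le n-1$, the adversary of~\cite{SKM} on the clique $K_n$ keeps some node at load at least $p+2$, provided that such a node exists initially. This gives $\disc(K_n,k)\ge2$. The closest later result is due to Saxena and Mondal~\cite{SM}. They show that $(n-1)(n-2)/2$ agents cannot explore all $n$-node dynamic graphs of bounded connectivity time, while one more agent suffices with 1-hop visibility and global communication. Their footprint is again the clique, and their adversary joins nodes that are consecutive in a staircase of loads. Sorted paths also underlie the lower bounds of Dinitz et al.~\cite{DFGN} and Gilbert et al.~\cite{GMPS} for matching-based load balancing.

These constructions rely on the freedom to join any two nodes. To treat an arbitrary footprint, we replace the sorted order by an acyclic orientation. The vector $\indeg-1$ of such an orientation, and the threshold $g$, are familiar from the dollar game of Baker and Norine~\cite{BN}, which has different moves and no adversary.

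On the algorithmic side, Akbari, Berenbrink and Sauerwald~\cite{ABS} obtain imbalance $O(\Delta)$ by making tokens imitate a continuous flow with bounded error on each edge; see also~\cite{FGS}. Our local algorithm uses their idea. It adds a way to run on nodes without storage, and an accounting that meets our lower bounds exactly. Dedicating agents to missing edges appears in the exploration algorithms of Gotoh et al.~\cite{GFMS}. In Section~\ref{sec:general}, we also use the classical technique of path reversal in orientations, a weighted form of Mader's argument for highly connected subgraphs~\cite{Mader}, and the following consequence of a theorem on node sampling.

\begin{theorem}\label{thm:sampling}
\cite{CGGHK} There is an absolute constant $\alpha\ge8$ with the following property. Let $n\ge2$, and let $H$ have at most $n$ nodes and vertex connectivity at least $\alpha\log_2 n$. If each node of $H$ is selected independently with probability $1/2$, then the selected nodes induce a connected graph with probability at least $0.99$.
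\end{theorem}

\section{Our contribution}
Our results hold for every footprint unless a class is named.
\begin{enumerate}
\item Give each node an integer floor $a(v)\ge1$ and an integer ceiling $b(v)\ge a(v)+\deg(v)-1$. Informed agents can enforce $a\le x\le b$ if and only if $a(V)+g\le k\le b(V)-g$ (Theorem~\ref{thm:window}).
\item The best common floor is $\max\{0,\lfloor(k-g)/n\rfloor\}$, and local agents attain it. For $k\ge n\Delta$, the best common ceiling for informed agents is $\lceil(k+g)/n\rceil$ (Corollary~\ref{cor:exact}).
\item If $G$ is $d$-regular and $k\ge m$, then $\disc(G,k)$ is $d$ when $n\mid k-m$, and $d-1$ otherwise. Local agents attain this value (Corollary~\ref{cor:exact}). On the clique with $k\ge\binom n2$, this replaces the lower bound $2$ by the exact value $n-1$ or $n-2$.
\item We have $\sigma-1<\disc(G)=O((\sigma+\log n)\log^2n)$, and also $\disc(G)=O(\rho\log n)$ (Theorems~\ref{thm:sigma} and~\ref{thm:general}). These two upper bounds use informed agents.
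\end{enumerate}

\section{Impossibility for temporally connected graphs}\label{sec:imp}
The adversary keeps an acyclic orientation of $G$ in which every set with no entering arc is short of agents. It presents only edges whose reversal keeps the orientation acyclic. If the agents use such an edge to relieve a shortage, the adversary reverses it, and the new orientation has the same property.

Fix $c\colon V\to\mathbb Z$. Given an orientation $O$ of $G$, call $I\subseteq V$ \emph{closed} if no arc enters $I$. We call $O$ a \emph{witness} for the configuration $x$ if $O$ is acyclic and
\begin{equation}\label{eq:witness}
x(I)\le c(I)+e(I)\qquad\text{for every closed set }I.
\end{equation}
An arc $u\to v$ is a \emph{cover} if there is no other directed path from $u$ to $v$. Reversing a cover preserves acyclicity. The covers of an acyclic orientation form a connected spanning subgraph, because a longest directed path between the ends of any arc consists of covers.

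\begin{lemma}\label{lm:flip}
Let $O$ be a witness for $x$, let $u\to v$ be a cover, and let $O'$ be obtained by reversing it. If $x'$ arises from $x$ by moves across $uv$, then $O$ or $O'$ is a witness for $x'$.
\end{lemma}
\begin{proof}
The load of a set containing both or neither of $u,v$ is unchanged. So if $O$ is not a witness for $x'$, there is an $O$-closed set $J$ with $u\in J$, $v\notin J$ and $x'(J)\ge c(J)+e(J)+1$.

Let $I$ be $O'$-closed. If $I$ contains both or neither of $u,v$, then it is $O$-closed and satisfies~\eqref{eq:witness} for $x'$. Otherwise $v\in I$ and $u\notin I$. Then $I\cup J$ and $I\cap J$ are $O$-closed, and their loads are unchanged. The only edge between $I\setminus J$ and $J\setminus I$ is $uv$, since any other would enter $I$ or $J$ in both orientations. Hence $e(I\cup J)+e(I\cap J)=e(I)+e(J)+1$, and
\begin{align*}
x'(I)&=x(I\cup J)+x(I\cap J)-x'(J)\\
&\le c(I)+e(I\cup J)+e(I\cap J)-e(J)-1=c(I)+e(I).\qedhere
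\end{align*}
\end{proof}

\noindent\textbf{Construction of the dynamic graph:} Suppose that the initial configuration has a witness. The adversary works in blocks of $n-1$ rounds. At the start of a block, it sets $X$ to be a single node. In each round it presents exactly one edge, a cover of the current witness with exactly one end in $X$, and adds the other end to $X$. After the agents move, it updates the witness by Lemma~\ref{lm:flip}.

\begin{lemma}\label{lm:adversary}
The constructed dynamic graph is temporally connected, and the configuration has a witness in every round.
\end{lemma}
\begin{proof}
The required edge exists because the covers form a connected spanning subgraph. The edges of each block form a spanning tree, so every cut is crossed infinitely often. The second claim is Lemma~\ref{lm:flip}.
\end{proof}

\begin{theorem}\label{thm:imp}
Let $a,b\colon V\to\mathbb Z$. From any rooted configuration of $k$ informed agents, the adversary can maintain any one of the following in every round.
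\begin{itemize}
\item[(i)] If $a\ge1$ and $k<a(V)+g$: some node has $x(v)<a(v)$.
\item[(ii)] If $b\ge\deg-1$ and $k>b(V)-g$: some node has $x(v)>b(v)$.
\item[(iii)] If $k\ge m$: the discrepancy is at least $\delta-1$, and at least $\delta$ when $n\mid k-m$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $c\ge0$ and $k\le c(V)+m$. Order the nodes by breadth-first search from the occupied node, and orient each edge towards its earlier end. The only closed set containing the occupied node is $V$, so this orientation is a witness, and Lemma~\ref{lm:adversary} applies.

In every round, the witness has a source $u$ and a sink $w$. Applying~\eqref{eq:witness} to $\{u\}$ gives $x(u)\le c(u)$. If $k=c(V)+m$, applying it to $V\setminus\{w\}$ gives $x(w)\ge c(w)+\deg(w)$.

For (i), take $c=a-1$. In (ii), the hypothesis says $k-m\ge b(V)+n-2m$, so we can take $c\ge b+1-\deg$ with $c(V)=k-m$. For (iii), take $c(V)=k-m$ with every $c(v)$ equal to $\lfloor(k-m)/n\rfloor$ or $\lceil(k-m)/n\rceil$.
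\end{proof}

The same construction traps agents inside a dense non-separating set.

\begin{theorem}\label{thm:sigma}
Every footprint satisfies $\disc(G)>\sigma-1$.
\end{theorem}
\begin{proof}
Consider first a connected graph $H$ with cyclomatic number $g_H$ and a node $t$. Take an acyclic orientation whose only source is $t$. Let $c(t)=0$ and $c(v)=-1$ for $v\ne t$. Then $x=c+\indeg$ is a configuration of $g_H$ agents, and~\eqref{eq:witness} holds with equality. Apply Lemma~\ref{lm:adversary}. A source $u$ of any later witness has $0\le x(u)\le c(u)$. Therefore $u=t$, and $t$ remains a hole forever.

Let $S$ attain $\sigma$. We may assume $\sigma\ge1$. If $S=V$, take $H=G$. There is always a hole, and some load is at least $g/n>\sigma-1$.

Otherwise, obtain $H$ by contracting $V\setminus S$ to a node $t$ and deleting repeated edges. Then $g_H\ge e(S)-|S|+1$. In $G$, the adversary keeps all edges of $G-S$ present, and presents one representative of the edge that it would present in $H$. This is temporally connected because $G-S$ is connected. No agent ever leaves $S$, so there is always a hole, and some load is at least $g_H/|S|>\sigma-1$.
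\end{proof}

\begin{remark}
The first paragraph shows that $g$ suitably placed agents cannot explore $G$. For the clique, this is the number $(n-1)(n-2)/2$ of~\cite{SM}.
\end{remark}

\section{Optimal floors and ceilings in temporally connected graphs}
\noindent\textbf{High-level idea:} We set aside one agent for each edge and regard it as shared fractionally between the two ends. The remaining load can be moved in small fractions. Most such moves only change the shares, and an agent crosses the edge when a share would exceed $1$. If $k>m$, the remaining $k-m$ units can then be spread almost exactly.

\subsection{The algorithm}
When a node first becomes occupied, its agent of smallest ID becomes its \emph{leader} and never leaves. The leader of $v$ maintains the following parameters.
\begin{itemize}
\item A \emph{share} $s(v,e)\in[0,1]$ for each port $e$, initially $0$. Shares are multiples of $\eta=1/(2n^4)$. The shares of a hole count as $0$.
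\item A mark for each port, which is \emph{new} (initially), \emph{pending} or \emph{open}.
\item A \emph{stage}, which is $1$ (initially) or $2$.
\item A list of leader IDs, initially its own. Leaders merge their lists across all present edges.
\end{itemize}
Put $z(v)=x(v)-\sum_e s(v,e)$. This may be negative, and it always satisfies
\begin{equation}\label{eq:sandwich}
z(v)\le x(v)\le z(v)+\deg(v).
\end{equation}
The algorithm takes an offset $h\colon V\to\mathbb R_{\ge0}$. Local agents use $h=0$; other offsets are needed only in Theorem~\ref{thm:window}. Put $y(v)=z(v)$ in stage 1, and $y(v)=z(v)-h(v)$ in stage 2.

In each round, neighbouring leaders exchange their states and views, and all decisions are based on these. An occupied node $v$ applies the following rules, and is \emph{busy} in a round in which one of them applies.
\begin{itemize}
\item \textbf{Rule 1:} If $v$ sees a hole and $x(v)\ge2$, it sends one agent to one such hole.
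\item \textbf{Rule 2:} If $v$ sees a hole, $x(v)=1$ and $v$ has no pending port, it picks one port $e$ leading to such a hole, sets $s(v,e)=1$ and marks $e$ pending.
\item \textbf{Rule 3:} If $v$ is in stage 1 and its list has $n$ IDs, it enters stage 2, sets all its shares to $1/2$ and marks all its ports open.
\end{itemize}
The next two rules apply to each present edge $e=uv$ whose ends are occupied, not busy, and in the same stage.
\begin{itemize}
\item \textbf{Rule 4:} If $e$ is not open, both ends mark it open. If it was pending at one end, the shares are kept. Otherwise both become $1/2$.
\item \textbf{Rule 5:} Suppose that $e$ is open, $z(u)>0$ and $y(u)-y(v)\ge2n\eta$. If $s(u,e)<1$, then $s(u,e)$ increases by $\eta$ and $s(v,e)$ decreases by $\eta$. If $s(u,e)=1$, then one agent moves from $u$ to $v$, and the shares become $s(u,e)=\eta$ and $s(v,e)=1-\eta$.
\end{itemize}

\subsection{Correctness and analysis of the algorithm}
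Unless its ends are in different stages, the two shares of an edge sum to $1$ if it is pending or open, and to $0$ otherwise. In both cases of Rule 5, an amount $\eta$ of $z$ passes from $u$ to $v$. The number of agents that $u$ sends under Rule 5 in one round is at most $\sum_e s(u,e)=x(u)-z(u)<x(u)$. Hence all moves can be made by agents other than the leader.

\begin{lemma}\label{lm:converge}
The agents eventually stop moving, and the following holds at that time.
\begin{itemize}
\item[(i)] If $k>m$ and $h(V)=k-m$, there is no hole, and $|z(v)-h(v)|<1/n$ for all $v$.
\item[(ii)] If $k\le m$ and $h=0$, then $z(v)<1$ for all $v$.
\end{itemize}
\end{lemma}
\begin{proof}
Rules 1--4 are applied finitely often: Rule 1 permanently fills a hole, and each of the others is applied at most once per node or edge.

After their last application, let $P$ be the set of occupied nodes and $\Phi=\sum_{v\in P}y(v)^2$. Suppose that Rule 5 is applied on $f$ edges in a round, of which $f_v<n$ meet $v$. Then $\Phi$ changes by at most
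\[
-2\eta\cdot2n\eta f+\eta^2\sum_v f_v^2\le-2n\eta^2f.
\]
So Rule 5 is also applied finitely often.

If $P\ne V$, all leaders remain in stage 1. If $P=V$, temporal connectivity completes every list, and all leaders reach stage 2. In both cases, each recurrent edge $uv$ inside $P$ is finally open, and since Rule 5 no longer applies,
\[
y(u)\le\max\{0,\;y(v)+2n\eta\}.
\]
Consequently, if a path of recurrent edges inside $P$ joins $u$ to a node with $y\le0$, then $y(u)<2n^2\eta=n^{-2}$.

\textbf{Case 1: $P\ne V$.} Every node of $P$ is joined by such a path to a node $v$ that has a recurrent edge to a hole. Rules 1 and 2 no longer apply at $v$, so $x(v)=1$ and $v$ has a pending port. Thus $y(v)=z(v)\le0$, and $z<n^{-2}$ everywhere. The shares total at most $m$, so $k<m+1$. This proves (ii) in this case, and shows that the case cannot occur in (i).

\textbf{Case 2: $P=V$.} The shares total $m$, so $y(V)=k-m-h(V)\le0$ in both (i) and (ii). Some node has $y\le0$, and hence $y<n^{-2}$ everywhere. This proves (ii). In (i) we have $y(V)=0$, so also $y>-1/n$ everywhere.
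\end{proof}

\begin{theorem}\label{thm:local}
Let $\mu=\max\{0,(k-m)/n\}$. From every initial configuration, local agents eventually stop moving, with $\lceil\mu\rceil\le x(v)\le\lfloor\mu\rfloor+\deg(v)$ at every node $v$.
\end{theorem}
\begin{proof}
For $k\le m$, use Lemma~\ref{lm:converge}(ii) and~\eqref{eq:sandwich}. For $k>m$, the offsets $h=0$ and $h=\mu$ give the same execution, since $h$ enters only through differences. Lemma~\ref{lm:converge}(i) and~\eqref{eq:sandwich} give $\mu-1/n<x(v)<\mu+\deg(v)+1/n$. The claim follows because $x(v)$ and $n\mu$ are integers.
\end{proof}

The local agents do not detect that they have stopped. Each leader stores at most $n$ IDs and $O(n\log n)$ further bits between rounds.

\begin{theorem}\label{thm:window}
Let $a,b\colon V\to\mathbb Z$ satisfy $a\ge1$ and $b\ge a+\deg-1$. Informed agents can enforce $a\le x\le b$ if and only if $a(V)+g\le k\le b(V)-g$.
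\end{theorem}
\begin{proof}
Necessity is Theorem~\ref{thm:imp}(i) and (ii). For sufficiency, consider the non-empty intervals
\[
\bigl[\,a(v)-1+1/n,\;\;b(v)+1-\deg(v)-1/n\,\bigr].
\]
Their left ends sum to $a(V)+g-m$, and their right ends sum to $b(V)-g-m$. So we can choose $h(v)$ in the interval of each node $v$ such that $h(V)=k-m$. Also $k\ge n+g>m$. Lemma~\ref{lm:converge}(i) and~\eqref{eq:sandwich} give $a(v)-1<x(v)<b(v)+1$.
\end{proof}

\begin{corollary}\label{cor:exact}
The following hold on temporally connected graphs with footprint $G$.
\begin{itemize}
\item[(a)] The largest enforceable minimum load is $\max\{0,\lfloor(k-g)/n\rfloor\}$.
\item[(b)] If $k\ge n\Delta$, the smallest maximum load enforceable by informed agents is $\lceil(k+g)/n\rceil$.
\item[(c)] We have $\delta\le\disc(G)\le\Delta$. If $G$ is $d$-regular and $k\ge m$, then $\disc(G,k)=d$ when $n\mid k-m$, and $\disc(G,k)=d-1$ otherwise.
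\item[(d)] If $n\mid k$, then $k$-balanced dispersion is solvable if and only if $G$ is a tree. If $G$ is regular and $k\ge n$, it is solvable if and only if $G=K_2$, or $G$ is a ring and $n\nmid k$.
\end{itemize}
Parts (a), (c) and (d) hold for informed and local agents alike.
\end{corollary}
\begin{proof}
Parts (a) and (c) combine Theorem~\ref{thm:local} with Theorem~\ref{thm:imp}(i) and (iii), using $\lceil(k-m)/n\rceil=\lfloor(k-g)/n\rfloor$. For (b), let $B=\lceil(k+g)/n\rceil\ge\Delta$ and note that $k\ge2m\ge n+g$. Apply Theorem~\ref{thm:window} with $a=1$ and $b=B$, and Theorem~\ref{thm:imp}(ii) with $b=B-1$.

The first claim of (d) follows from (a). The second follows from (c) when $k\ge m$. If $n\le k<m$, then the degree is at least $3$, and (a) shows that the agents cannot avoid a hole.
\end{proof}

\section{Nearly optimal discrepancy on arbitrary footprints}\label{sec:general}
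The upper bound $\Delta$ can be far from the truth on irregular footprints. We now show that informed agents come within polylogarithmic factors of the lower bound in Theorem~\ref{thm:sigma}.

\smallskip
\noindent\textbf{High-level idea:} The main task is to force one agent out of a set $W$ that holds many more than $|W|$ agents. As long as the adversary prevents this, the agents can spread until they occupy a dense subgraph. A subgraph much denser than $\sigma$ must surround a part of $G$ that is not contained in $W$, and the agents can then push into that part. We organise these parts in a nested family of logarithmic depth, and give each its own team of agents.

\subsection{Regions of the footprint}
Let $\alpha$ be as in Theorem~\ref{thm:sampling}, and put
\[
\kappa=\lceil\alpha\log_2n\rceil,\qquad L=\lfloor\log_2n\rfloor+1,\qquad K=9\sigma+81\kappa.
\]
For a node $v$, let $\size(v)$ be the least cardinality of a set $A\ni v$ with $|N(A)|\le\kappa$. The set $A=V$ is allowed. Let $V_j=\{v:\size(v)<2^j\}$, so that $\emptyset=V_0\subseteq V_1\subseteq\dots\subseteq V_L=V$.

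A \emph{region} is a component $C$ of some $G[V_j]$ that is non-separating and has $|N(C)|\le\kappa$. The set $V$ is a region. Any two regions are nested or disjoint, and each node lies in at most $L$ regions.

\begin{lemma}\label{lm:region}
Let $C_0$ be a region, let $P\subseteq W\subsetneq C_0$, and suppose that $e(P)>K|W|$. Then there is a region $C\subsetneq C_0$ with $N(C)\subseteq P$ and $C\not\subseteq W$.
\end{lemma}
\begin{proof}
Suppose not. We construct a non-separating set $S$ with $e(S)>\sigma|S|$.

\smallskip
\textbf{Step 1: weights.} Let $\mathcal C$ be the family of regions that are maximal among those contained in $W$. Its members are disjoint. Each $C\in\mathcal C$ has at most $\sigma|C|$ inner edges and at most $\kappa|C|$ edges leaving it. Hence $P'=P\setminus\bigcup\mathcal C$ satisfies $e(P')>K'|W|$, where $K'=8\sigma+80\kappa$.

Charge each $C\in\mathcal C$ to one node of $N(C)$. For $v\in P'$, let $w(v)$ be $1$ plus the total cardinality of the regions charged to $v$. Then $w(P')\le|W|$.

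For $Q\subseteq P'$, let $w^-(Q)$ be the weight left after discarding the $2\kappa$ heaviest nodes of $Q$, or $0$ if $|Q|\le2\kappa$. The sum of the $2\kappa$ largest weights is a submodular set function, so
\begin{equation}\label{eq:super}
w^-(Q_1)+w^-(Q_2)\le w^-(Q_1\cup Q_2)+w^-(Q_1\cap Q_2).
\end{equation}

\textbf{Step 2: a highly connected subgraph.} Call $Q\subseteq P'$ \emph{dense} if $|Q|\ge4\kappa$ and $e(Q)>K'w^-(Q)$. The set $P'$ is dense, since $e(P')>K'|P'|$ forces $|P'|>2K'$. Let $Q$ be a minimal dense set.

We have $|Q|>4\kappa$, because a set of $4\kappa$ nodes has fewer than $8\kappa^2$ edges and has $w^-\ge2\kappa$. Deleting a node lowers $w^-(Q)$ by at least $1$. By minimality, all degrees in $G[Q]$ therefore exceed $K'$.

Suppose that $Q=Q_1\cup Q_2$ for proper subsets with $|Q_1\cap Q_2|\le2\kappa$ and no edge between $Q_1\setminus Q_2$ and $Q_2\setminus Q_1$. Each $Q_i$ has more than $K'\ge4\kappa$ nodes and is not dense. Then~\eqref{eq:super} gives $e(Q)\le e(Q_1)+e(Q_2)\le K'w^-(Q)$, a contradiction. So $G[Q]$ is $(2\kappa+1)$-connected.

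\smallskip
\textbf{Step 3: the surrounding components.} Choose $v\in Q$ with $\size(v)$ least, let $A$ attain $\size(v)$, and let $2^j\le|A|<2^{j+1}$. The set $Q'=Q\setminus N(A)$ induces a $(\kappa+1)$-connected graph and contains $v$, so $Q'\subseteq A$. By the choice of $v$, it is disjoint from $V_j$.

Call a component $X$ of $G-Q'$ \emph{large} if $|X|\ge2^j$, and \emph{wide} if $|N(X)|>\kappa$. At most one large component lies inside $A$. Every component not inside $A$ meets $N(A)$, since it is connected and adjacent to $Q'\subseteq A$. So there are at most $\kappa+1$ large components.

We claim that every component $X$ that is neither large nor wide belongs to $\mathcal C$. We have $X\subseteq V_j$ and $N(X)\subseteq Q'$, so $X$ is a component of $G[V_j]$. It is non-separating, because $Q'$ is connected and is adjacent to all other components of $G-Q'$. Thus $X$ is a region.

The region $C_0$ is a component of some $G[V_i]$ and contains $Q'$. Hence $i>j$ and $X\subsetneq C_0$. As $N(X)\subseteq P$, our supposition gives $X\subseteq W$. A member of $\mathcal C$ properly containing $X$ would be connected, and so would meet $N(X)\subseteq P'$, which is impossible. This proves the claim.

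\smallskip
\textbf{Step 4: a dense non-separating set.} Form $Y_0$ by selecting each node of $Q'$ independently with probability $1/2$.
\begin{itemize}
\item By Theorem~\ref{thm:sampling}, $G[Y_0]$ is connected with probability at least $0.99$.
\item With probability at least $1-n2^{-\kappa}\ge0.99$, every node of $Q'$ and every wide component has a neighbour in $Y_0$.
\item The variable $e(Q'\setminus Y_0)$ has mean $e(Q')/4$ and is at most $e(Q')$. So it is at least $e(Q')/8$ with probability at least $1/7$.
\end{itemize}
Fix an outcome in which all three events occur. Obtain $Y\subseteq Q'$ by adding to $Y_0$ one neighbour of each large component, and those of the $2\kappa$ heaviest nodes of $Q$ that lie in $Q'$. Then $G[Y]$ is connected.

Let $B=Q'\setminus Y$. Let $S$ be the union of $B$ and all components of $G-Q'$ with no neighbour in $Y$. This set is non-separating. Each of these components is neither large nor wide, so it belongs to $\mathcal C$, and it is charged to a node of $B$. Hence $|S|\le w(B)\le w^-(Q)$.

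Finally, $|Q|\le2w^-(Q)$ since $|Q|\ge4\kappa$. Therefore
\begin{align*}
e(S)\ge e(B)&\ge\frac{e(Q)-\kappa|Q|}{8}-(3\kappa+1)|Q|\ \ge\ \frac{e(Q)}8-5\kappa|Q|\\
&>\Bigl(\frac{K'}8-10\kappa\Bigr)w^-(Q)=\sigma\,w^-(Q)\ \ge\ \sigma|S|.
\end{align*}
This contradicts the definition of $\sigma$.
\end{proof}

\subsection{The algorithm}
We first describe a procedure $\mathit{Escape}(W)$ for $\emptyset\ne W\subsetneq V$. It is run by a group of agents located in $W$, and it stops as soon as one of them leaves $W$.

Each region $C\not\subseteq W$ has a \emph{team} of agents located in $W\cap C$. Initially the whole group belongs to the team of $V$. A team maintains the following parameters.
\begin{itemize}
\item The set $P$ of nodes that it occupies. One member at each node of $P$ is assigned to that node.
\item A set $\Gamma$ of arcs, which orients some of the edges of $G[P]$. Each arc has its own assigned member, standing at its head. Members assigned to neither a node nor an arc are \emph{spare}.
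\item A \emph{mode}, which is \emph{draining} or \emph{filling}.
\end{itemize}
To \emph{reset} a team is to recompute $P$, set $\Gamma=\emptyset$ and enter draining mode. A team is reset at the start, and whenever it gains or loses a member through a step of another team.

Let $R\subseteq P$ be the set of nodes reachable along $\Gamma$ from nodes with a spare member, including those nodes themselves. The team can obtain a spare member at any chosen $u\in R$ without moving. It reverses a directed path from a spare member to $u$ and shifts the assignments along that path.

Call the team of $C$ \emph{full} if $e(P)>K|W\cap C|$. In that case Lemma~\ref{lm:region}, applied to $W\cap C$, gives a region $C'\subsetneq C$ with $C'\not\subseteq W$ such that the team occupies all of $N(C')$. We say that the team \emph{calls} the team of $C'$.

To select the next step, start from $V$ and follow calls until reaching a team that is not full. Let $C$ be its region. If this team has no spare member, it enters filling mode. All agents now wait until an edge $uv$ of the following kind is present:
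\begin{itemize}
\item in draining mode, $u\in R$ and $v\notin R$;
\item in filling mode, $v\in C\setminus R$ and $u\notin C\setminus R$, so that $u\in R\cup N(C)$.
\end{itemize}
The team of $C$ picks one such edge and takes one step.
\begin{itemize}
\item \textbf{Case 1} ($u\in R$, $v\in C\setminus P$): A spare member crosses from $u$ and is assigned to $v$.
\item \textbf{Case 2} ($u\in R$, $v\in P$, $uv$ not oriented): The arc $v\to u$ is added to $\Gamma$, and a spare member at $u$ is assigned to it.
\item \textbf{Case 3} ($u\in R$, $v\in P$, $uv$ oriented): The arc is $v\to u$, since $v\notin R$. Its member crosses to $v$, and the arc is reversed.
\item \textbf{Case 4} (draining, $v\notin C$): A spare member crosses from $u$ and joins the team of $V$.
\item \textbf{Case 5} (filling, $u\notin C$): A member of the calling team crosses from $u$ and joins the team of $C$. It is assigned to $v$ if $v\notin P$, and is spare otherwise.
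\end{itemize}
Whenever $|P|+|\Gamma|$ increases, the team enters draining mode.

\subsection{Correctness and analysis of the algorithm}
Put $\Lambda=\min\{(K+2)L,\ \rho+2\}$.

\begin{lemma}\label{lm:escape}
Let $\emptyset\ne W\subsetneq V$. Any group of at least $\Lambda|W|$ informed agents located in $W$ can force one of its members to leave $W$.
\end{lemma}
\begin{proof}
Assume first that $\Lambda=(K+2)L$, and suppose that no agent leaves $W$ during $\mathit{Escape}(W)$. Cases 1 and 2 increase $|P|+|\Gamma|$. Case 3 enlarges $R$ and keeps the number of spare members. Case 4 lowers that number. Case 5 increases $|P|$ or enlarges $R$.

\smallskip
\textbf{Team sizes.} The team of $C\ne V$ gains members only in filling mode. When it enters that mode, it is not full and has no spare member, so it has $|P|+|\Gamma|\le(K+1)|W\cap C|$ members. Each member gained afterwards either adds a node to $R\subseteq P$, or adds a node to $P$ and ends the mode. So at most $|W\cap C|$ members are gained, and the team never has more than $(K+2)|W\cap C|$ members.

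Each node lies in at most $L-1$ regions other than $V$. Hence the team of $V$ always has at least $(K+2)|W|$ members. If it is not full, at most $(K+1)|W|$ of them are assigned. So it never enters filling mode.

\smallskip
\textbf{Every wait ends.} In draining mode, $\emptyset\ne R\subseteq W$. In filling mode, $C\ne V$, and $C\setminus R\ne\emptyset$ because $C\not\subseteq W$. In both modes the agents wait for any edge of a cut of $G$, and temporal connectivity supplies one. Thus infinitely many steps are taken.

\smallskip
\textbf{Only finitely many steps are possible.} Let $C$ be a minimal region whose team takes infinitely many steps. After the start, this team is reset only by steps of strictly smaller regions, so it is eventually never reset. From then on, $|P|+|\Gamma|$ never decreases, and so it is eventually constant.

After that, each draining step either lowers the number of spare members, or keeps it and enlarges $R$. So the team must enter filling mode, and it stays there. Each further step enlarges $R$, which is a contradiction.

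\smallskip
If $\Lambda=\rho+2$, use only the team of $V$ and make no calls. It always has a spare member, since $|P|+|\Gamma|\le(1+\rho)|W|$. The same argument shows that it can take only finitely many steps inside $W$.
\end{proof}

\begin{theorem}\label{thm:general}
Every footprint satisfies
\[
\sigma-1<\disc(G)=O\bigl(\min\{(\sigma+\log n)\log^2n,\ \rho\log n\}\bigr).
\]
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{thm:sigma}. For the upper bound, the agents settle in phases, and settled agents never move again. Each phase settles at most one agent per node.

Let $W$ be the set of nodes at which an agent has settled in the current phase, initially empty. If an unsettled agent is outside $W$, one such agent settles and its node joins $W$. Otherwise, if $W\ne V$ and at least $\Lambda|W|$ agents are unsettled, they use Lemma~\ref{lm:escape}. When neither action applies, the phase ends.

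Suppose that a phase starts with $M$ unsettled agents. If it ends with $W=V$, it adds one settled agent to every node. Otherwise $M-|W|<\Lambda|W|$. In that case $M<(\Lambda+1)n$, and more than $M/(\Lambda+1)$ agents settle in the phase. So there are at most $1+(\Lambda+1)\ln((\Lambda+1)n)$ phases of the second kind, and their number bounds the final discrepancy. Since $\Lambda\le n+2$, this number is $O(\Lambda\log n)$. Substituting the two values of $\Lambda$, and using $\rho\ge1/2$, completes the proof.
\end{proof}

\begin{remark}
Planar footprints have $\rho<3$, and hence discrepancy $O(\log n)$ whatever their degrees. In general, however, $\rho$ does not determine the discrepancy. Attach $s$ leaves to every node of $K_s$. Then $\rho=\Theta(\sqrt n)$. A non-separating set contains the leaves of all its clique nodes, with at most one exception, so $\sigma=O(1)$ and $\disc(G)=O(\log^3n)$.
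\end{remark}

\section{Conclusion}
We measured how far temporally connected graphs keep agents from balanced dispersion. A positive floor costs exactly $g$ extra agents, and a ceiling of at least $\Delta$ costs exactly $g$ unused places. On regular footprints the worst discrepancy equals the degree, and local agents attain it. On arbitrary footprints, the densest non-separating subgraph determines it up to polylogarithmic factors.

We do not know whether these factors are necessary. In particular, it is open whether $\disc(G)=O(\sigma)$, even for planar footprints. It is also open whether local agents can attain the bounds of Theorem~\ref{thm:general}.

\begin{thebibliography}{99}
\bibitem{AM} J. Augustine, W. K. Moses Jr., Dispersion of mobile robots: a study of memory-time trade-offs, ICDCN 2018.
\bibitem{MM} A. R. Molla, W. K. Moses Jr., Dispersion of mobile robots: the power of randomness, TAMC 2019.
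\bibitem{SKM} A. Saxena, T. Kaur, K. Mondal, Balanced dispersion on time-varying dynamic graphs, arXiv:2410.04050.
\bibitem{SM} A. Saxena, K. Mondal, Exploration on highly dynamic graphs, arXiv:2601.13047.
\bibitem{DFGN} M. Dinitz, J. T. Fineman, S. Gilbert, C. Newport, Load balancing with bounded convergence in dynamic networks, INFOCOM 2017.
\bibitem{GMPS} S. Gilbert, U. Meir, A. Paz, G. Schwartzman, On the complexity of load balancing in dynamic networks, SPAA 2021, arXiv:2105.13194.
\bibitem{BN} M. Baker, S. Norine, Riemann--Roch and Abel--Jacobi theory on a finite graph, Advances in Mathematics 215 (2007).
\bibitem{ABS} H. Akbari, P. Berenbrink, T. Sauerwald, A simple approach for adapting continuous load balancing processes to a discrete setting, Distributed Computing 29 (2016).
\bibitem{FGS} T. Friedrich, M. Gairing, T. Sauerwald, Quasirandom load balancing, SIAM Journal on Computing 41 (2012).
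\bibitem{GFMS} T. Gotoh, P. Flocchini, T. Masuzawa, N. Santoro, Exploration of dynamic networks: tight bounds on the number of agents, Journal of Computer and System Sciences 122 (2021).
\bibitem{Mader} W. Mader, Existenz $n$-fach zusammenh\"angender Teilgraphen in Graphen gen\"ugend gro{\ss}er Kantendichte, Abh. Math. Sem. Univ. Hamburg 37 (1972).
\bibitem{CGGHK} K. Censor-Hillel, M. Ghaffari, G. Giakkoupis, B. Haeupler, F. Kuhn, Tight bounds on vertex connectivity under sampling, ACM Transactions on Algorithms 13(2) (2017), Article 19.
\end{thebibliography}
\end{document}
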